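\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\Lspace}[1]{\mathrm{L}^{#1}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\rhomin}{\rho^{\min}_0}
\newcommand{\rhom}{\rho_{\max}}
\newcommand{\rhocr}{\rho_{\mathrm{cr}}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\amp}{\mathrm{amp}}
\newcommand{\Pol}{\mathcal{V}}
\newcommand{\dt}{\Delta t}
\newcommand{\norma}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{hypothesis}{Hypothesis}
\newenvironment{Proof}{\noindent{\it Proof.}~}{\hfill$\square$\par\medskip}

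\title{Optimal speed limits for outflow tracking on a single road:\\ existence and bounded variation in free and congested flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Monache, Piccoli and Rossi posed the problem of tracking a target outflow in $\Lspace{2}$ by a time-dependent speed limit, on a road governed by the Lighthill-Whitham-Richards model with Newell-Daganzo flux. They found a minimizer in free flow, among policies whose total variation does not exceed a prescribed constant. We allow congestion, with a queue at the entrance and an exit capacity proportional to the speed limit, and first obtain a minimizer among all measurable policies. We then prove an a priori bound on the total variation of every minimizer, provided that the data have bounded variation and that the initial density and the inflow are bounded away from zero. For such data, a large enough variation constraint does not change the set of minimizers. In free flow the bound is explicit and grows linearly with the time horizon, and its leading factor is optimal.
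\end{abstract}

\section{Introduction}\label{sec:intro}
This paper deals with the existence and regularity of optimal speed limits on a single road. Traffic is described by the conservation law of Lighthill and Whitham \cite{LW55} and Richards \cite{R56} (LWR), with the triangular flux of Newell and Daganzo \cite{D94,N93}. Speed limits for macroscopic traffic models have been designed by model predictive control \cite{HDSH05}, by discrete optimization on networks \cite{GGK16}, by feedback stabilization \cite{KP19} and, recently, by linear-quadratic control of the linearized equation in both traffic regimes \cite{BS26}. Existence results for optimal boundary and junction controls can be found in \cite{ACCG18,CGR11}. In particular, \cite{ACCG18} treats nonlinear functionals of the flow at a junction under a total variation constraint, and \cite{ACCG25} looks for the least oscillating controls among those maximizing the flow. Cardaliaguet and Souganidis \cite{CS23} need no such constraint for a flux limiter at a junction, with uniformly concave fluxes and costs distributed in space and time. For a class of costs that includes flow maximization, they also find a piecewise constant optimal control.

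The closest work is that of Delle Monache, Piccoli and Rossi \cite{DPR17}. Given an initial density $\rho_0$ on $[0,L]$, an inflow $\In$ and a target $f^*$, they choose a speed limit $v:[0,T]\to[\vmin,\vmax]$ so as to minimize
\[
J(v)=\int_0^T(\Out(t)-f^*(t))^2\,dt,
\]
where $\Out$ is the outflow. Their existence result \cite[Proposition 4]{DPR17} concerns uniformly positive data of bounded variation and has two further restrictions. The road must stay in free flow, the congested case being left open. Moreover, the policies must satisfy $\TV(v)\le K$ for a prescribed $K$. This constraint provides compactness, but one does not know whether the minimum keeps decreasing as $K$ grows. The question has practical interest: in the first test of \cite{DPR17}, the lowest cost is obtained by a random two-valued policy with total variation above $750$.

Here we remove both restrictions. The initial density may be congested, cars that cannot enter wait in a queue, and the exit is either free or a bottleneck with capacity proportional to the speed limit. We prove three results.
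\begin{itemize}
\item Existence (Theorem \ref{thm:existence}). For bounded nonnegative measurable data, $J$ attains its minimum among all measurable policies.
\item Regularity (Theorem \ref{thm:BV}, the main result). If the data have bounded variation and $\rho_0$, $\In$ are bounded away from zero, then every minimizer satisfies
\[
\TV(v)\le C_*\big(1+\TV(\rho_0)+\TV(\In)+\TV(f^*)\big).
\]
No assumption is made on the number of traffic jams. Once $K$ exceeds this bound, the constrained and unconstrained problems have the same solutions.
\item Explicit bound (Theorem \ref{thm:free}). If in addition the data keep the road in free flow, as in \cite{DPR17}, then
\[
\TV(\ln v)\le N\Big(\TV(\ln\rho_0)+\TV(\ln\In)+\frac{\TV(f^*)}{O_{\min}}\Big)+2(N-1)\ln\frac{\vmax}{\vmin},
\]
where $N=\lceil T\vmax/L\rceil$ and $O_{\min}$ is an explicit lower bound for the outflow. The factor $N$ in the first term cannot be reduced.
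\end{itemize}

We use $y=\int_0^tv$ as a new clock. The control-dependent delay of \cite{DPR17} becomes the constant $L$, and Newell's cumulative counts \cite{N93} reduce the road to a point queue. Existence then follows quickly from the weak continuity of these counts, an idea also used in \cite{CS23}; see \cite{CKW10} for $\Lspace{2}$ outflow tracking by inflow control. Regularity is harder. It is classical that strict convexity in the control yields regular minimizers \cite{H79}, and that regularity can be proved by comparison with simple local competitors \cite{G83}. In our problem, however, the queue makes the cost nonsmooth, and jams and oscillations of the control can generate each other. We handle this with a tent-like variation, which never leaves a longer queue behind it, and with an induction on the amplitudes of the jams.

Section \ref{sec:model} sets up the model and proves the three theorems. Section \ref{sec:policies} draws consequences for piecewise constant and two-valued policies. Section \ref{sec:examples} shows that the factor $N$ is optimal and that the positivity assumptions cannot be dropped. Open questions are listed in section \ref{sec:conclusions}, and two facts on $\BV$ functions are proved in the Appendix.

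\section{Mathematical model}\label{sec:model}
We first derive the input-output map in the presence of congestion, and then study the minimizers of $J$. Functions are identified when they agree almost everywhere. For $u\in\BV$, we write $|\partial u|$ for the total variation measure of its derivative and $\TV(u;U)=|\partial u|(U)$. When $U$ is omitted, it is the whole open interval of definition. We refer to \cite{AFP00} for the basic properties of $\BV$ functions.

\subsection{Traffic flow with congestion}
Fix $0<\rhocr<\rhom$, $0<\vmin<\vmax$ and $0<c\le\rhocr$. The Newell-Daganzo flux with speed limit $v$ is $v\,g(\rho)$, where
\[
g(\rho)=\min\Big\{\rho,\ \frac{\rhocr(\rhom-\rho)}{\rhom-\rhocr}\Big\}.
\]
Let $\Pol$ be the set of measurable functions $v:[0,T]\to[\vmin,\vmax]$, called \textbf{control policies}, and let $\Pol_K=\{v\in\Pol:\TV(v)\le K\}$.

\begin{hypothesis}\label{hyp:meas}
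The functions $\rho_0:[0,L]\to[0,\rhom]$ and $\In,f^*:[0,T]\to[0,\fmax]$ are measurable.
\end{hypothesis}

Set $F(t)=\int_0^t\In$. For $v\in\Pol$ we consider, on $(0,T)\times(0,L)$, the problem
\begin{equation}\label{eq:IBVP}
\left\{
\begin{array}{l}
\rho_t+v(t)\,g(\rho)_x=0,\qquad \rho(0,\cdot)=\rho_0,\\[3pt]
q(t):=F(t)-\int_0^tv(s)\,g(\rho(s,0^+))\,ds\ge0,\qquad \rho(t,0^+)\ge\rhocr\ \text{ if }q(t)>0,\\[3pt]
\Out(t):=v(t)\,g(\rho(t,L^-))=v(t)\min\{\rho(t,L^-),c\}.
\end{array}\right.
\end{equation}
Here $q$ is a queue at the entrance, as in \cite{BH11}: while it is not empty, the road admits as many cars as it can. The exit is free when $c=\rhocr$. When $c<\rhocr$ it is a bottleneck, from which shocks may travel backward.

By a solution we mean a Kru\v{z}kov entropy solution \cite{K70} with values in $[0,\rhom]$ and strong $\Lspace{1}$ traces satisfying \eqref{eq:IBVP} almost everywhere. Problems of this kind are classically solved by Lax-Hopf formulas \cite{BH11,D05,N93}. We only need the outflow, which we now compute.

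Given $v\in\Pol$, define
\[
V(t)=\int_0^tv,\qquad Y=V(T),\qquad \theta=V^{-1}:[0,Y]\to[0,T],\qquad w=\theta'=\frac1{v\circ\theta}.
\]
Conversely, any $Y>0$ and any measurable $w:(0,Y)\to[1/\vmax,1/\vmin]$ with integral $T$ come from a policy, and $\TV(v)=\TV(1/w)$. We always have
\[
Y\le NL,\qquad N:=\lceil T\vmax/L\rceil .
\]
For $y\in[0,Y]$, set
\begin{equation}\label{eq:a}
a(y)=\begin{cases}\rho_0(L-y),&y<L,\\ \In(\theta(y-L))\,w(y-L),&y\ge L,\end{cases}
\qquad A(y)=\int_0^ya,
\end{equation}
\begin{equation}\label{eq:D}
D(y)=cy+\min_{0\le z\le y}\big(A(z)-cz\big),\qquad d=D',\qquad Q=A-D\ge0 .
\end{equation}
Thus $A(y)$ counts the cars that would have left by time $\theta(y)$ if all of them drove at the speed limit. Notice that
\begin{equation}\label{eq:A}
A(y)=\int_0^L\rho_0+F(\theta(y-L))\qquad\text{for }y\ge L.
\end{equation}
The next statement is Newell's formula \cite{N93}, written in the clock $y$.

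\begin{proposition}\label{prop:map}
Under Hypothesis \ref{hyp:meas}, every solution of \eqref{eq:IBVP} satisfies
\begin{equation}\label{eq:Out}
\int_0^t\Out=D(V(t)),\qquad\text{that is,}\qquad \Out(t)=v(t)\,d(V(t)).
\end{equation}
\end{proposition}
\begin{Proof}
The function $u(y,x)=\rho(\theta(y),x)$ is an entropy solution of $u_y+g(u)_x=0$. Let $H$ be the Lipschitz function with $H_x=-u$, $H_y=g(u)$ and $H(0,L)=0$. We must show that $H(\cdot,L)=D$.

Consider the segment of slope one ending at $(y,L)$. If $y<L$, it starts at $(0,L-y)$, where $H=A(y)$. If $y>L$, it starts at $(y-L,0)$, where $H=A(y)-q(\theta(y-L))$. Since $H_y+H_x=g(u)-u\le0$, we get $H(y,L)\le A(y)$. The exit condition gives $\frac{d}{dy}H(y,L)\le c$. Hence $H(\cdot,L)\le D$.

The entropy $(\rhocr-u)^+$ coincides with its own flux, so it is nonincreasing along almost every such segment. For almost every $y$ with $\frac{d}{dy}H(y,L)<c$ we have $u(y,L^-)<\rhocr$. Then $u<\rhocr$ along the segment, including at its starting point. Thus $H$ is constant on the segment, and $q(\theta(y-L))=0$ if $y>L$. It follows that $H(y,L)=A(y)$.

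Therefore $H(\cdot,L)$ has slope $c$ on the open set $\{H(\cdot,L)<A\}$. If $z$ is the last point of $[0,y]$ outside this set, then $H(y,L)=A(z)+c(y-z)\ge D(y)$.
\end{Proof}

From now on, $\Out$ is defined by \eqref{eq:Out} for every $v\in\Pol$.

\begin{remark}\label{rem:free}
If $\rho_0\le c$ and $\In\le c\,\vmin$, then $a\le c$, $Q\equiv0$ and $d=a$. With $\tau(t)=\theta(V(t)-L)$, formula \eqref{eq:Out} becomes $\Out(t)=\In(\tau(t))\,v(t)/v(\tau(t))$ for $V(t)\geq L$. This is the input-output map of \cite[Proposition 2]{DPR17}.
\end{remark}

Formula \eqref{eq:D} is the Skorokhod reflection \cite{S61}, and we recall its standard properties. We call $(a,d,Q)$ a \emph{queue} on an interval if $Q\ge0$ is Lipschitz and, almost everywhere, $Q'=a-d$, $d\le c$, and $d=c$ on $\{Q>0\}$.

\begin{lemma}\label{lem:queue}
The triple in \eqref{eq:a}--\eqref{eq:D} is a queue, $d=a$ almost everywhere on $\{Q=0\}$, and $\TV(d)\le\TV(a)+\norma{a}_\infty$. Any two queues on $[y_1,y_2]$ satisfy
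\begin{equation}\label{eq:contraction}
\int_{y_1}^{y_2}|d-\tilde d|\le|Q(y_1)-\tilde Q(y_1)|+\int_{y_1}^{y_2}|a-\tilde a|.
\end{equation}
\end{lemma}
\begin{Proof}
The running minimum $D(y)-cy$ is nonincreasing, and locally constant on $\{Q>0\}$. Also $Q'=0$ almost everywhere on $\{Q=0\}$. This proves the first two claims.

For two queues, where $Q>\tilde Q$ we have $d=c\ge\tilde d$, and symmetrically where $Q<\tilde Q$. Almost everywhere on $\{Q=\tilde Q\}$ we have $d-\tilde d=a-\tilde a$. In all cases $|Q-\tilde Q|'+|d-\tilde d|\le|a-\tilde a|$, which gives \eqref{eq:contraction}. Finally, extend $(a,d,Q)$ by zero to $y<0$ and compare it with its translate by $h>0$. We obtain $\int_0^Y|d(y)-d(y-h)|\,dy\le h(\TV(a)+\norma a_\infty)$, hence the bound on $\TV(d)$.
\end{Proof}

\subsection{Optimal control problem without variation constraint}
\begin{problem}\label{pb}
Minimize $J(v)=\int_0^T(\Out-f^*)^2\,dt$ over all $v\in\Pol$, where $\Out$ is given by \eqref{eq:Out}.
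\end{problem}

\begin{theorem}\label{thm:existence}
Under Hypothesis \ref{hyp:meas}, if $v^j\rightharpoonup v$ weakly-$*$ in $\Pol$, then $\Out^j\rightharpoonup\Out$ weakly in $\Lspace{2}(0,T)$. Consequently, Problem \ref{pb} has a solution.
\end{theorem}
\begin{Proof}
We have $V^j\to V$ uniformly, so $\theta^j\to\theta$ uniformly on $[0,Y']$ for each $Y'<Y$. By \eqref{eq:A} and \eqref{eq:D}, also $A^j\to A$ and $D^j\to D$ uniformly there. Hence $\int_0^t\Out^j=D^j(V^j(t))\to\int_0^t\Out$ for all $t<T$. Since $0\le\Out^j\le c\,\vmax$, the outflows converge weakly. Thus $J$ is sequentially weakly-$*$ lower semicontinuous on the sequentially weakly-$*$ compact set $\Pol$.
\end{Proof}

The regularity of the solutions is established in Theorems \ref{thm:BV} and \ref{thm:free} below, under the following assumptions respectively.

\begin{hypothesis}\label{hyp:BV}
Hypothesis \ref{hyp:meas} holds, $\rho_0\ge\rhomin>0$, $\In\ge\fmin>0$, and
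\[
M:=1+\TV(\rho_0)+\TV(\In)+\TV(f^*)<\infty .
\]
\end{hypothesis}
\begin{hypothesis}\label{hyp:free}
Hypothesis \ref{hyp:BV} holds, $\rho_0\le c$ and $\In\le c\,\vmin$.
\end{hypothesis}

The assumptions of \cite[Problem 1]{DPR17} imply Hypothesis \ref{hyp:free} with $c=\rhocr$, and that problem is the minimization of $J$ over $\Pol_K$.

Until the end of section \ref{sec:policies} we assume Hypothesis \ref{hyp:BV}. The letter $C$ denotes constants that depend only on
\begin{equation}\label{eq:parameters}
L,\ T,\ \vmin,\ \vmax,\ c,\ \rhom,\ \rhomin,\ \fmin,\ \fmax .
\end{equation}
In particular $N\le C$, and $w,a,d$ take values in $[1/C,C]$. Objects associated with a second policy $\tilde v$ carry a tilde. Setting $\phi=f^*\circ\theta$, we have
\begin{equation}\label{eq:Jy}
J(v)=\int_0^Y\frac{(d-\phi w)^2}{w}\,dy=\int_0^Y\Big(\frac{d^2}{w}-2\phi d\Big)dy+\int_0^T(f^*)^2\,dt .
\end{equation}

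\begin{lemma}\label{lem:stability}
The functional $J$ is continuous on $\Pol$ for the $\Lspace{1}$ norm, and
\begin{equation}\label{eq:Lip}
|J(\tilde v)-J(v)|\le C(M+\TV(v))\norma{\tilde v-v}_{\Lspace{1}}\qquad\text{for }v\in\Pol\cap\BV,\ \tilde v\in\Pol .
\end{equation}
If the data are changed by at most $\delta$ in $\Lspace{1}$, within the same pointwise bounds, then $J$ changes by at most $C\delta$, uniformly on $\Pol$.
\end{lemma}
\begin{Proof}
Let $\delta=\norma{\tilde v-v}_{\Lspace{1}}$. Then $|\tilde Y-Y|\le\delta$, and $|\tilde\theta-\theta|\le\delta/\vmin$ on $(0,\min\{Y,\tilde Y\})$. In the $\Lspace{1}$ norm of this interval, \eqref{eq:contraction} and Lemma \ref{lem:composition} of the Appendix give
\[
\norma{\tilde w-w}\le C\delta+C\norma{v\circ\tilde\theta-v\circ\theta},\qquad \norma{\tilde\phi-\phi}\le CM\delta,
\]
\[
\norma{\tilde d-d}\le\norma{\tilde a-a}\le CM\delta+C\norma{\tilde w-w}.
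\]
By the same lemma, $\norma{v\circ\tilde\theta-v\circ\theta}$ tends to zero with $\delta$, and is at most $C\delta\,\TV(v)$ if $v\in\BV$. The integrand in \eqref{eq:Jy} is bounded and Lipschitz in $(d,w,\phi)$, so the first two claims follow. For the last one, $\theta$ is fixed, and $a$, $\phi$ and $d$ change by at most $C\delta$ in $\Lspace{1}$.
\end{Proof}

We will approximate a minimizer by policies that are known in advance to have finite variation.

\begin{definition}\label{def:minimal}
Let $K<\infty$ and $0<\varepsilon\le1$. A policy $v\in\Pol_K$ is \textbf{$\varepsilon$-minimal in $\Pol_K$} if
\[
J(v)\le J(\tilde v)+\varepsilon\norma{\tilde V-V}_{\Lspace{1}(0,T)}\qquad\text{for all }\tilde v\in\Pol_K .
\]
\end{definition}
When $\tilde Y=Y$, the last norm equals $\norma{\tilde\theta-\theta}_{\Lspace{1}(0,Y)}$, since both are the area between the two graphs.

\subsection{Cost variation under tent-like variations}\label{subsec:tent}
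The function $d^2/w$ in \eqref{eq:Jy} is convex, which suggests replacing $w$ by its mean on a short interval. If the inflow is not constant, this may create a queue that lasts for a long time. The following variation avoids this effect.

\begin{definition}\label{def:tent}
Let $v\in\Pol\cap\BV$ and $0<y_1<y_2<Y$. Let $\bar w$ be the mean of $w$ on $(y_1,y_2)$, and let $I_-$, $I_+$ be the essential infimum and supremum of $\In\circ\theta$ there. Set
\[
\sigma_1=\sup_{y_1<y\le y_2}\frac{\theta(y)-\theta(y_1)}{y-y_1},\qquad
\sigma_2=\inf_{y_1\le y<y_2}\frac{\theta(y_2)-\theta(y)}{y_2-y},
\]
\[
s_1=\min\Big\{\sigma_1,\frac{I_+}{I_-}\bar w\Big\},\qquad s_2=\max\Big\{\sigma_2,\frac{I_-}{I_+}\bar w\Big\}.
\]
The \textbf{tent-like variation} of $v$ on $(y_1,y_2)$ is given by
\[
\tilde\theta(y)=\min\big\{\theta(y_1)+s_1(y-y_1),\ \theta(y_2)-s_2(y_2-y)\big\}\quad\text{on }[y_1,y_2],
\]
and $\tilde\theta=\theta$ elsewhere.
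\end{definition}

\begin{lemma}\label{lem:tent}
The tent-like variation defines a policy $\tilde v$ with $\tilde Y=Y$ and $\TV(\tilde v)\le\TV(v)$. On $(y_1,y_2)$, the function $\tilde w$ has mean $\bar w$ and $|\tilde w-\bar w|\le C(I_+-I_-)$. Moreover,
\begin{equation}\label{eq:tentmin}
\min_{[y_1,y_2]}\big(F(\tilde\theta(y))-cy\big)\ge\min_{[y_1,y_2]}\big(F(\theta(y))-cy\big).
\end{equation}
\end{lemma}
\begin{Proof}
Let $\ell$ be the affine function equal to $\theta$ at $y_1$ and $y_2$. We have
\[
1/\vmax\le\sigma_2\le s_2\le\bar w\le s_1\le\sigma_1\le1/\vmin .
\]
Hence $\tilde\theta\ge\ell$ on $[y_1,y_2]$, with equality at both ends, and $\tilde\theta$ defines a policy. Its slope is first $s_1$ and then $s_2$; one of the two pieces may be empty. The bound on $\tilde w-\bar w$ follows from $I_-\ge\fmin$.

We next compare the variations. If $\theta\le\ell$ on $[y_1,y_2]$, then $\sigma_1=\bar w$ and $\tilde w=\bar w$, a value between the essential infimum and supremum of $w$ on the interval. Otherwise $\theta-\ell$ has a positive maximum at an interior point $y_0$. The supremum defining $\sigma_1$ can then be restricted to $y\le y_0$, and the infimum defining $\sigma_2$ to $y\ge y_0$. Thus
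\[
\operatorname*{ess\,sup}_{(y_1,y_0)}w\ \ge\ s_1\ \ge\ s_2\ \ge\ \operatorname*{ess\,inf}_{(y_0,y_2)}w .
\]
In both cases the graph of $w$ over $[y_1,y_2]$, with its jumps filled in, passes through the values of $\tilde w$ in the same order. Therefore $\TV(1/\tilde w)\le\TV(1/w)$.

It remains to prove \eqref{eq:tentmin}. If $I_+\bar w\le c$ or $I_-\bar w\ge c$, then $F(\ell(y))-cy$ is monotone, so it attains its minimum at an endpoint, and we conclude from $\tilde\theta\ge\ell$. Suppose now that $I_-\bar w<c<I_+\bar w$. On the first piece, either $s_1=\sigma_1$ and $\tilde\theta\ge\theta$, or $I_-s_1=I_+\bar w>c$ and $F(\tilde\theta(y))-cy$ increases from its value at $y_1$. On the second piece, either $s_2=\sigma_2$ and $\tilde\theta\ge\theta$, or $I_+s_2=I_-\bar w<c$ and $F(\tilde\theta(y))-cy$ decreases to its value at $y_2$. Each alternative gives \eqref{eq:tentmin}.
\end{Proof}

We now fix a policy $v\in\Pol\cap\BV$ and introduce some notation. A \textbf{jam} is a connected component $B=(b^-,b^+)$ of $\{y\in(0,Y):Q(y)>0\}$. There may be infinitely many. The amplitude of a jam is $\amp(B)=\norma{a-c}_{\Lspace{\infty}(B)}\le C$. If $b^+<Y$, then $Q$ vanishes at both ends of $B$, so $a-c$ has zero mean on $B$ and
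\begin{equation}\label{eq:amp}
\amp(B)\le\TV(a;B).
\end{equation}
A jam is \emph{long} if $b^+-b^-\ge L/2$ or $b^+=Y$. There are at most $2N+1$ long jams.

Let $Z\subset[0,L)$ consist of the residues modulo $L$ of $0$, of $Y$ and of the left endpoints of the long jams. Let $\Omega$ be one of the at most $2N+3$ components of $(0,L)\setminus Z$. There is $n\le N$ such that $\Omega+kL$ is contained in $(0,Y)$ for $0\le k<n$ and is disjoint from it for $k\ge n$. We discard the components with $n=0$.

As in the method of steps for delay equations, we write $u_k(x)=u(x+kL)$ for $x\in\Omega$ and any function $u$ of $y$. We call $k$ the \emph{level}. With $w_{-1}=1$, we have
\[
a_k=i_k\,w_{k-1},\qquad\text{where}\quad i_0(x)=\rho_0(L-x),\quad i_k=\In\circ\theta_{k-1}\ \ (1\le k\le n).
\]
For $0\le k<n$ and $1\le p\le n$, define the following measures on $\Omega$. The sums over $B$ run over all jams, and Dirac masses outside $\Omega$ are dropped:
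\[
\alpha_k=\sum_B\amp(B)\,(\delta_{b^--kL}+\delta_{b^+-kL}),\qquad
\beta_k=\sum_B\big(\TV(w;B)+\TV(\phi;B)\big)\,\delta_{b^--kL},
\]
\[
\mu=dx+\sum_{k\le n}|\partial i_k|+\sum_{k<n}|\partial\phi_k|,\qquad
\mu_p=\mu+\sum_{k<p}\alpha_k,\qquad
\nu=\mu_n+\sum_{k<n}\big(\beta_k+|\partial w_k|+|\partial d_k|\big).
\]
Finally, let $U_p=\{x\in\Omega:Q_p(x)>0\}$ for $p<n$, and $U_n=\Omega$.

The next lemma is the main estimate. Its useful feature is that $\mu_p$ involves only the data and the jams at levels below $p$.

\begin{lemma}\label{lem:key}
Let $v$ be $\varepsilon$-minimal in $\Pol_K$ and $1\le p\le n$. Let $E$ be an open interval of length $h<L/2$ with closure $\overline E\subset U_p$, and let $\bar w_k$ be the mean of $w_k$ on $E$. Then
\begin{equation}\label{eq:key}
\frac1h\int_E|w_k-\bar w_k|\le C\sqrt{\mu_p(\overline E)\,\nu(\overline E)}\qquad\text{for }0\le k<p .
\end{equation}
\end{lemma}
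\begin{Proof}
Write $m=\mu_p(\overline E)$ and $r=\nu(\overline E)$, so that $h\le m\le r$. Let $\tilde v$ be obtained by a tent-like variation on each of the intervals $E_k=E+kL$ with $k<p$. By Lemma \ref{lem:tent}, $\tilde v\in\Pol_K$ and $\tilde Y=Y$. When the level $k$ is fixed, we write $E_k=(y_1,y_2)$ and denote means over $E_k$ by a bar.

Let $k<p$. By \eqref{eq:A}, $\tilde a$ and $a$ have the same mean on $E_k$. Since $\tilde\theta(E_j)=\theta(E_j)$ for all $j$, Lemma \ref{lem:tent} gives
\begin{equation}\label{eq:basic}
|\tilde w-\bar w|+|\tilde a-\bar a|+|\phi-\bar\phi|\le Cm,\qquad |w-\bar w|+|d-\bar d|\le Cr\qquad\text{on }E_k .
\end{equation}
Hence, using Lemma \ref{lem:composition} for the second inequality,
\begin{equation}\label{eq:shift}
|\tilde\theta-\theta|\le Chr\ \text{ on }E_k,\qquad\int_{E_k}|\tilde\phi-\phi|\le Chmr .
\end{equation}

\noindent\textbf{STEP 1}: support of the perturbation. By \eqref{eq:A} and \eqref{eq:tentmin}, $\tilde A=A$ outside $E_1\cup\dots\cup E_p$, and
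\begin{equation}\label{eq:Amin}
\min_{\overline E_k}\big(\tilde A(y)-cy\big)\ge\min_{\overline E_k}\big(A(y)-cy\big)\qquad\text{for all }k<n .
\end{equation}
We go through the levels $k\le\min\{p,n-1\}$ in increasing order. Assume that $\tilde D(y_1)=D(y_1)$, which is true for $k=0$.

Call the level $k$ \emph{jammed} if $Q>0$ on $\overline E_k$. In this case $A(y)-cy>D(y_1)-cy_1$ on $\overline E_k$. By \eqref{eq:Amin} the same holds for $\tilde A$, so $\tilde d=d=c$ on $E_k$. We set $G_k=E_k$.

If the level is not jammed, \eqref{eq:D} and \eqref{eq:Amin} give $D\le\tilde D\le\tilde A=A$ between $y_2$ and $\min\{y_1+L,Y\}$, that is,
\begin{equation}\label{eq:squeeze}
0\le\tilde D-D\le Q\qquad\text{on }[y_2,\min\{y_1+L,Y\}].
\end{equation}
If $Q(y_2)=0$, set $G_k=E_k$. Otherwise $y_2$ belongs to a jam $B$ with $b^-\in[y_1,y_2)$. By the choice of $Z$, this jam is not long, so $Q(b^+)=0$ and $b^+<\min\{y_1+L,Y\}$. We then set $G_k=(y_1,b^+)$.

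In all cases $\tilde D=D$ at the right end of $G_k$. The equality persists up to $\min\{y_1+L,Y\}$, because $\tilde A=A$ there, and the induction can continue. If $p<n$, the level $p$ is jammed by assumption, and $\tilde A=A$ after $E_p$. We conclude that $(\tilde d,\tilde w,\tilde\phi)=(d,w,\phi)$ outside the disjoint intervals $G_0,\dots,G_{p-1}$, and that
\begin{equation}\label{eq:zeromean}
\int_{G_k}(\tilde d-d)=\int_{G_k}(\tilde w-w)=0 .
\end{equation}
On the tail $R_k=G_k\setminus E_k$ we have $(\tilde a,\tilde w,\tilde\phi)=(a,w,\phi)$.

\medskip\noindent\textbf{STEP 2}: estimates on the departures. We claim that, for $k<p$,
\begin{gather}
\int_{E_k}|d-\bar d|\le2hm+\int_{E_k}|a-\bar a|,\label{eq:d1}\\
\int_{E_k}|\tilde d-\bar d|+\int_{R_k}|\tilde d-d|\le Chm,\label{eq:d2}\\
|\tilde d-\bar d|+|d-\bar d|+|w-\bar w|+|\phi-\bar\phi|\le Cr\quad\text{on }G_k.\label{eq:d3}
\end{gather}
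For a jammed level this follows from $\tilde d=d=c$ and \eqref{eq:basic}.

If the level is not jammed, $Q$ vanishes somewhere in $\overline E_k$. Every jam meeting $\overline E_k$ then has an endpoint in $\overline E_k$, so its amplitude is at most $\alpha_k(\overline E)\le m$. Therefore
\[
|a-d|=|Q'|\le m\quad\text{a.e. on }E_k,\qquad Q\le hm\quad\text{on }\overline E_k .
\]
This gives \eqref{eq:d1} and, with \eqref{eq:basic}, $|\tilde a-\bar d|\le Cm$ on $E_k$. Since $\bar d\le c$, the constant triple $(\bar d,\bar d,0)$ is a queue. By \eqref{eq:contraction} and $\tilde Q(y_1)=Q(y_1)$,
\[
\int_{E_k}|\tilde d-\bar d|\le Q(y_1)+\int_{E_k}|\tilde a-\bar d|\le Chm .
\]
On $R_k$ we have $d=c\ge\tilde d$, so \eqref{eq:squeeze} gives $\int_{R_k}|\tilde d-d|=(\tilde D-D)(y_2)\le hm$. This proves \eqref{eq:d2}.

On $E_k$, only the first term of \eqref{eq:d3} is not covered by \eqref{eq:basic}. Where $\tilde Q=0$ we have $\tilde d=\tilde a$, which is within $Cm$ of $\bar d$. Where $\tilde Q>0$ we have $\tilde d=c$, and this can happen in only two ways. Either $Q(y_1)>0$, so that $d=c$ near $y_1$ and $c-\bar d\le r$. Or $\tilde a>c$ on a subset of $E_k$ of positive measure, so that $0\le c-\bar d\le Cm$.

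Finally, if $R_k$ is not empty, it lies in a jam $B$ that overlaps $E_k$ and has $b^-\in\overline E_k$. On $B$ we have $d=c$, and the oscillations of $w$ and $\phi$ are at most $\beta_k(\overline E)\le r$. On $R_k$ we have $\tilde d\in\{a,c\}$, so $|\tilde d-d|\le\amp(B)\le m$. This proves \eqref{eq:d3}.

\medskip\noindent\textbf{STEP 3}: variation of the cost. At level $k<p$, let $\kappa=\bar d/\bar w\in[1/C,C]$. We use the identity
\[
\frac{d^2}{w}=\frac{(d-\kappa w)^2}{w}+2\kappa d-\kappa^2w .
\]
By \eqref{eq:Jy} and \eqref{eq:zeromean}, $J(\tilde v)-J(v)=\sum_{k<p}J_k$, where
\begin{align*}
J_k={}&-\int_{E_k}\frac{(d-\kappa w)^2}{w}+\int_{E_k}\frac{(\tilde d-\kappa\tilde w)^2}{\tilde w}+\int_{R_k}\frac{(\tilde d-d)(\tilde d+d-2\kappa w)}{w}\\
&-2\int_{E_k}(\tilde\phi-\phi)\,\tilde d-2\int_{G_k}(\phi-\bar\phi)(\tilde d-d).
\end{align*}
Each of the last four terms is bounded by $Chmr$. For the second term, write $\tilde d-\kappa\tilde w=(\tilde d-\bar d)-\kappa(\tilde w-\bar w)$ and use \eqref{eq:basic}, \eqref{eq:d2} and \eqref{eq:d3}. For the third, use \eqref{eq:d2} and \eqref{eq:d3}, and for the fourth use \eqref{eq:shift}. In the fifth, the integrand is at most $Cmr$ on $E_k$ and at most $Cr|\tilde d-d|$ on $R_k$, in absolute value.

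By $\varepsilon$-minimality and \eqref{eq:shift}, $\sum_{k<p}J_k\ge-Ch^2r\ge-Chmr$. Hence $\int_{E_k}(d-\kappa w)^2\le Chmr$, and so
\begin{equation}\label{eq:gain}
\int_{E_k}|d-\kappa w|\le Ch\sqrt{mr}\qquad\text{for all }k<p .
\end{equation}

\medskip\noindent\textbf{STEP 4}: conclusion. Set $o_k=\frac1h\int_E|w_k-\bar w_k|$, with $o_{-1}=0$. From $a_k=i_kw_{k-1}$ we get $\frac1h\int_{E_k}|a-\bar a|\le Cm+Co_{k-1}$. Since $\kappa(w-\bar w)=(d-\bar d)-(d-\kappa w)$, estimates \eqref{eq:d1} and \eqref{eq:gain} give
\[
o_k\le C\big(o_{k-1}+m+\sqrt{mr}\big).
\]
As $m\le\sqrt{mr}$ and $p\le N$, \eqref{eq:key} follows by induction on $k$.
\end{Proof}

\subsection{Total variation of the optimal policies}
\begin{proposition}\label{prop:apriori}
There is a constant $C_*$, depending only on the parameters \eqref{eq:parameters}, such that every $\varepsilon$-minimal policy in $\Pol_K$ satisfies $\TV(v)\le C_*M$, whatever $K$ and $\varepsilon$ are. Under Hypothesis \ref{hyp:free} we also have $|\partial w_k|\le C\mu$ on each $\Omega$, for all $k<n$.
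\end{proposition}
\begin{Proof}
Set $S=M+\TV(w)$, which is finite. By \eqref{eq:a} and Lemma \ref{lem:queue}, $\TV(a)+\TV(d)\le CS$. The jams are disjoint, and \eqref{eq:amp} holds for all but at most one of them. Therefore
\[
\mu(\Omega)\le CM,\qquad\nu(\Omega)\le CS .
\]
Lemma \ref{lem:key} and Lemma \ref{lem:oscillation} of the Appendix yield
\begin{equation}\label{eq:TVU}
\TV(w_k;U_p)\le C\sqrt{\mu_p(\Omega)\,S}\qquad\text{for }0\le k<p\le n .
\end{equation}

Now let $0\le p<n$. At most two jams have an endpoint in $\Omega+pL$ without having their closure inside it. Every other jam counted by $\alpha_p$ lies in $U_p+pL$ and satisfies \eqref{eq:amp}. Hence $\alpha_p(\Omega)\le C+2\TV(a_p;U_p)$. For $p=0$ this gives $\alpha_0(\Omega)\le CM$. For $p\ge1$, the identity $a_p=i_pw_{p-1}$ and \eqref{eq:TVU} give
\[
\alpha_p(\Omega)\le CM+C\,\TV(w_{p-1};U_p)\le CM+C\sqrt{\mu_p(\Omega)\,S}.
\]
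The numbers $z_p=(M+\mu_p(\Omega))/S$ are bounded by $C$. They therefore satisfy
\[
z_1\le CM/S,\qquad z_{p+1}\le C\sqrt{z_p}\quad(1\le p<n),
\]
so that $z_n\le C(M/S)^{2^{1-n}}$. Since $M\le S$ and $n\le N$, \eqref{eq:TVU} with $p=n$ gives
\[
\TV(w_k;\Omega)\le CS\,(M/S)^{2^{-N}} .
\]
We sum over the levels and the components $\Omega$, and add the at most $N(2N+3)$ jumps of $w$ at points whose residue lies in $Z$. The result is
\[
S\le CM+CS\,(M/S)^{2^{-N}}\le CS\,(M/S)^{2^{-N}} .
\]
As $S$ is finite, we obtain $S\le C^{2^N}M$. The first claim follows from $\TV(v)\le\vmax^2\TV(w)$.

Under Hypothesis \ref{hyp:free} there are no jams and $d=a$, by Remark \ref{rem:free}. Then $\mu_n=\mu$ and $\nu\le C(\mu+\omega)$, where $\omega=\sum_{k<n}|\partial w_k|$. For every open interval $U\subset\Omega$, Lemmas \ref{lem:key} and \ref{lem:oscillation} give $\omega(U)^2\le C\mu(U)\big(\mu(U)+\omega(U)\big)$. Hence $\omega(U)\le C\mu(U)$.
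\end{Proof}

We can now prove the main result.

\begin{theorem}\label{thm:BV}
Assume Hypothesis \ref{hyp:BV}. Every solution $v$ of Problem \ref{pb} has bounded variation, and
\[
\TV(v)\le C_*\big(1+\TV(\rho_0)+\TV(\In)+\TV(f^*)\big)=C_*M,
\]
where $C_*$ depends only on the parameters \eqref{eq:parameters}. For every $K\ge C_*M$, the minimizers of $J$ over $\Pol_K$ are exactly the solutions of Problem \ref{pb}.
\end{theorem}
\begin{Proof}
Choose $\hat v^j\in\Pol\cap\BV$ converging to $v$ in $\Lspace{1}$, and set $K_j=\TV(\hat v^j)$. By Helly's theorem and Lemma \ref{lem:stability}, the functional $\tilde v\mapsto J(\tilde v)+\norma{\tilde V-V}_{\Lspace{1}}$ has a minimizer $v^j$ in $\Pol_{K_j}$. By the triangle inequality, $v^j$ is $1$-minimal in $\Pol_{K_j}$, so $\TV(v^j)\le C_*M$. Since $J(v^j)\ge J(v)$,
\[
\norma{V^j-V}_{\Lspace{1}}\le J(\hat v^j)-J(v)+\norma{\hat V^j-V}_{\Lspace{1}}\longrightarrow0 .
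\]
Thus $v^j\to v$ in the sense of distributions, and $\TV(v)\le C_*M$ by lower semicontinuity. For $K\ge C_*M$, the set $\Pol_K$ therefore contains all the solutions of Problem \ref{pb}, and there is at least one by Theorem \ref{thm:existence}. The last claim follows.
\end{Proof}

\subsection{Explicit bound in free flow}
The constant $C_*$ obtained above grows very fast with $N$. In free flow, the Euler-Lagrange equation gives the correct growth. Set
\[
O_{\min}=\vmin\min\Big\{\rhomin,\frac{\fmin}{\vmax}\Big\},\qquad
\Lambda=\TV(\ln\rho_0)+\TV(\ln\In)+\frac{\TV(f^*)}{O_{\min}} .
\]

\begin{theorem}\label{thm:free}
Assume Hypothesis \ref{hyp:free}. Every solution $v$ of Problem \ref{pb} satisfies
\begin{equation}\label{eq:sharp}
\TV(\ln v)\le N\Lambda+2(N-1)\ln\frac{\vmax}{\vmin}.
\end{equation}
If $K$ is at least $\vmax$ times the right-hand side, the minimizers of $J$ over $\Pol_K$ are exactly the solutions of Problem \ref{pb}.
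\end{theorem}
\begin{Proof}
In Steps 1 and 2 we assume that the data are smooth up to the boundary and that $v$ is $\varepsilon$-minimal in $\Pol_K$ with $K>C_*M$. We prove \eqref{eq:sharp} for such $v$, up to an error $C\varepsilon$.

There are no jams, so $Z$ consists of the residues of $0$ and $Y$. The measure $\mu$ has a bounded density. By Proposition \ref{prop:apriori}, $\TV(v)<K$ and each $w_k$ is Lipschitz on $\Omega$. The same is true of $d_k=i_kw_{k-1}$, of the outflow $O_k=d_k/w_k\ge O_{\min}$ and of the error $e_k=O_k-\phi_k$. Define
\[
\xi_k=(\ln w_k)',\qquad\zeta_k=d_k\,e_k'\qquad(0\le k<n),\qquad\xi_{-1}=0,\qquad\zeta_n=0 .
\]
Let $\Omega_k$ be the open subset of $\Omega$ where $1/\vmax<w_k<1/\vmin$. Then $\xi_k=0$ almost everywhere outside $\Omega_k$.

\medskip\noindent\textbf{STEP 1}: Euler-Lagrange equation. Take $\varphi\in\mathrm{C}_c^\infty(\Omega_k+kL)$. For small $|\delta|$, the function $\theta+\delta\varphi$ defines a policy with the same $Y$. Its total variation tends to $\TV(v)<K$ as $\delta\to0$, so it belongs to $\Pol_K$.

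Let $W(y)=A(y)-\int_0^{\theta(y)}f^*$. Then $J=\int_0^Y(W')^2/w$ and $e=W'/w$. By \eqref{eq:A}, the derivative of $W$ with respect to $\delta$ at $\delta=0$ is
\[
\dot W_k=-\phi_k\varphi_k,\qquad\dot W_{k+1}=i_{k+1}\varphi_k\quad(\text{if }k+1<n),
\]
and zero elsewhere. Integrating by parts, and using $\phi_k+e_k=d_k/w_k$ and $i_{k+1}=d_{k+1}/w_k$, we find
\[
\dot J=\int_0^Y\big(2e\dot W'-e^2\varphi'\big)=2\int_\Omega\frac{\zeta_k-\zeta_{k+1}}{w_k}\,\varphi_k .
\]
By $\varepsilon$-minimality, $|\dot J|\le\varepsilon\norma\varphi_{\Lspace{1}}$. Hence
\begin{equation}\label{eq:EL}
|\zeta_k-\zeta_{k+1}|\le C\varepsilon\qquad\text{a.e. on }\Omega_k .
\end{equation}

\medskip\noindent\textbf{STEP 2}: summation over the levels. Differentiating $\ln O_k=\ln i_k+\ln w_{k-1}-\ln w_k$ gives
\begin{equation}\label{eq:chain}
\xi_k-\xi_{k-1}=\chi_k-\gamma_k\zeta_k,\qquad\text{where}\quad\chi_k=(\ln i_k)'-\frac{\phi_k'}{O_k},\quad\gamma_k=\frac1{d_kO_k}\in(0,C].
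\end{equation}
Fix a point $x$ at which all the preceding almost everywhere relations hold, and suppose that $x\in\Omega_k$. Let $\{j+1,\dots,l-1\}$ be the maximal run of consecutive levels $s$ that contains $k$ and has $x\in\Omega_s$. Thus $-1\le j<k<l\le n$. At $x$ we have $\xi_j=0$ and, by \eqref{eq:EL}, $\zeta_s=\zeta_l+\mathcal O(\varepsilon)$ for $j<s\le l$. Summing \eqref{eq:chain}, we get
\[
\xi_k=\sum_{s=j+1}^k\chi_s-\zeta_l\sum_{s=j+1}^k\gamma_s+\mathcal O(\varepsilon).
\]
If $l=n$, then $\zeta_l=0$. If $l<n$, then $\xi_l=0$, and the same identity with $l$ in place of $k$ allows us to eliminate $\zeta_l$:
\[
\xi_k=(1-\eta)\sum_{s=j+1}^k\chi_s-\eta\sum_{s=k+1}^l\chi_s+\mathcal O(\varepsilon),\qquad
\eta=\frac{\gamma_{j+1}+\dots+\gamma_k}{\gamma_{j+1}+\dots+\gamma_l}\in[0,1].
\]
In all cases, including $x\notin\Omega_k$, we have $|\xi_k|\le\sum_{s<n}|\chi_s|+C\varepsilon$. Integrating, and summing over the at most $N$ levels and over the components, gives
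\[
\sum_\Omega\sum_{k<n}\int_\Omega|\xi_k|\le N\sum_\Omega\sum_{s<n}\int_\Omega|\chi_s|+C\varepsilon\le N\Lambda+C\varepsilon .
\]
At most $2(N-1)$ points of $(0,Y)$ are congruent to $0$ or $Y$ modulo $L$, and at each of them $\ln w$ jumps by at most $\ln(\vmax/\vmin)$. Since $\TV(\ln v)=\TV(\ln w)$, we obtain \eqref{eq:sharp} with the additional term $C\varepsilon$.

\medskip\noindent\textbf{STEP 3}: general data. Let $v$ solve Problem \ref{pb}. Extend $\ln\rho_0$, $\ln\In$ and $f^*$ by their limits at the endpoints, and mollify them. This gives smooth data with the same pointwise bounds, with $\Lambda^j\le\Lambda$ and $\sup_jM^j<\infty$. By Lemma \ref{lem:stability}, their costs $J^j$ converge to $J$ uniformly on $\Pol$.

Fix $\varepsilon\in(0,1]$ and $K>C_*\max\{M,\sup_jM^j\}$, so that $v\in\Pol_K$ by Theorem \ref{thm:BV}. Let $v^j$ minimize $\tilde v\mapsto J^j(\tilde v)+\varepsilon\norma{\tilde V-V}_{\Lspace{1}}$ over $\Pol_K$. Then $v^j$ is $\varepsilon$-minimal for $J^j$, so Step 2 applies to it. Comparison with $v$ gives
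\[
\varepsilon\norma{V^j-V}_{\Lspace{1}}\le2\sup_\Pol|J^j-J|\longrightarrow0 .
\]
By Helly's theorem, $v^j\to v$ in $\Lspace{1}$. We let $j\to\infty$, using lower semicontinuity, and then $\varepsilon\to0$. This proves \eqref{eq:sharp}. The last claim follows as in Theorem \ref{thm:BV}, since $\TV(v)\le\vmax\TV(\ln v)$.
\end{Proof}

\section{Control policies}\label{sec:policies}
We now compare two simple classes of policies with the optimal value $J_{\min}=\min_\Pol J$.

\subsection{Piecewise constant policies}
\begin{proposition}
Assume Hypothesis \ref{hyp:BV}. For every $\dt>0$ there is a policy $\tilde v$, constant on each interval $(j\dt,(j+1)\dt)\cap(0,T)$, such that
\[
\TV(\tilde v)\le C_*M\qquad\text{and}\qquad J(\tilde v)\le J_{\min}+CM^2\dt .
\]
\end{proposition}
\begin{Proof}
Take the cell averages $\tilde v$ of a solution $v$ of Problem \ref{pb}. Then $\TV(\tilde v)\le\TV(v)$ and $\norma{\tilde v-v}_{\Lspace{1}}\le\dt\,\TV(v)$. We conclude by Theorem \ref{thm:BV} and \eqref{eq:Lip}.
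\end{Proof}

\subsection{Two-valued policies}
The random exploration method of \cite{DPR17} samples policies with values in $\{\vmin,\vmax\}$. These are weakly-$*$ dense in $\Pol$, so one might hope to approach $J_{\min}$ by switching fast enough. This works only if some minimizer is already two-valued.

\begin{proposition}\label{prop:strong}
Assume Hypothesis \ref{hyp:BV}. Every minimizing sequence for Problem \ref{pb} has a subsequence converging in $\Lspace{1}$ to a solution. Hence the infimum of $J$ over the policies with values in $\{\vmin,\vmax\}$ equals $J_{\min}$ if and only if one of them solves Problem \ref{pb}. Any such solution has at most $C_*M/(\vmax-\vmin)$ switches.
\end{proposition}
\begin{Proof}
By Theorem \ref{thm:existence}, along a subsequence $v^j\rightharpoonup v$ and $\Out^j\rightharpoonup\Out$, where $v$ is a solution. Since $J(v^j)\to J(v)$, the outflows converge strongly in $\Lspace{2}$. Fix $Y'<Y$ and work on $(0,Y')$. By Lemma \ref{lem:composition}, $\Out^j\circ\theta^j\to\Out\circ\theta$ in $\Lspace{1}$. Moreover,
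\[
w^j=\frac{d^j}{\Out^j\circ\theta^j},\qquad\Out^j\ge1/C .
\]
For $y<L$ we have $d^j=d$, so $w^j\to w$ in $\Lspace{1}$ there. If $w^j\to w$ in $\Lspace{1}$ for $y<kL$, then \eqref{eq:a}, Lemma \ref{lem:composition} and \eqref{eq:contraction} show that $a^j$, $d^j$ and hence $w^j$ converge in $\Lspace{1}$ for $y<(k+1)L$. By induction, $v^j\circ\theta^j\to v\circ\theta$ in $\Lspace{1}(0,Y')$. Since also $v\circ\theta^j\to v\circ\theta$, and $Y'$ is arbitrary, we get $v^j\to v$ in $\Lspace{1}(0,T)$.

The set of two-valued policies is closed in $\Lspace{1}$, which gives the second claim. The third follows from Theorem \ref{thm:BV}.
\end{Proof}

\section{Examples}\label{sec:examples}
In the examples the target is the outflow of a given policy, so that $J_{\min}=0$. That policy is the only minimizer, by the following observation.

\begin{lemma}\label{lem:unique}
Assume Hypothesis \ref{hyp:meas}, with $\rho_0>0$ and $\In>0$ almost everywhere. Then two policies with the same outflow coincide.
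\end{lemma}
\begin{Proof}
We have $d>0$ almost everywhere, so $P(t)=\int_0^t\Out$ is strictly increasing and $\theta=P^{-1}\circ D$ by \eqref{eq:Out}. The values of $D$ for $y\le(k+1)L$ depend only on the data and on the values of $\theta$ for $y\le kL$. By induction, $P$ determines $\theta$ up to the point $Y$ where $\theta$ reaches $T$.
\end{Proof}

For instance, take a constant $\rho_0\in(0,c]$ and $\In=f^*=\rho_0v_0$ with $\vmin<v_0<\vmax$. The only minimizer is $v\equiv v_0$. By Proposition \ref{prop:strong}, the cost of two-valued policies is bounded away from $J_{\min}$, however small the time step.

\subsection{Example I: the factor $N$ is optimal}
Let $T>0$ be arbitrary. Since $(N-1)L<T\vmax$, we can choose $\delta\in(0,L)$ with $(N-1)L/\vmax+N\delta/\vmin<T$. Let $w$ be $L$-periodic, equal to $1/\vmin$ on $j$ disjoint nondegenerate closed subintervals of $(0,\delta)$ and to $1/\vmax$ on the rest of $(0,L)$. Define $Y$ by $\int_0^Yw=T$, so that $(N-1)L+\delta<Y\le NL$, and let $v$ be the corresponding policy. Take
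\[
\In=f^*=c\,\vmin,\qquad\rho_0(L-y)=c\,\vmin\,w(y).
\]
Hypothesis \ref{hyp:free} holds, with pointwise bounds independent of $j$. By periodicity $d=a=c\,\vmin w$ on $(0,Y)$, so $\Out=f^*$ and $v$ is the only minimizer. It satisfies
\[
\TV(\ln v)=2jN\ln\frac{\vmax}{\vmin}=N\Lambda .
\]
Letting $j\to\infty$, we see that the factor $N$ in front of $\Lambda$ in \eqref{eq:sharp} cannot be reduced, even if the last term is replaced by any constant depending only on \eqref{eq:parameters}.

\subsection{Example II: vanishing density or inflow}
Let $w^\circ$ be equal, on $(L/(j+1),L/j)$, to $1/\vmin$ for even $j$ and to $1/\vmax$ for odd $j$. This function has infinite variation near $0$, whereas $y^2/w^\circ(y)$ belongs to $\BV(0,L)$.

First take $T=L/\vmax$, $\rho_0(L-y)=cy^2/L^2$, $\In=c\,\vmin$ and $w=w^\circ$. As before, $Y$ is defined by $\int_0^Yw=T$. Let $f^*$ be the resulting outflow. Then $f^*(\theta(y))=cy^2/(L^2w^\circ(y))$, so all the data are in $\BV$. By Lemma \ref{lem:unique}, the only minimizer has infinite variation.

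Next take $T=2L/\vmax$, $\rho_0=c$ and $\In(t)=c\,\vmin t^2/T^2$. Let $w=1/\vmax$ on $(0,L)$ and $w(L+y)=w^\circ(y)$, so that $L<Y\le2L$, and again let $f^*=\Out$. Then $f^*\circ\theta$ is constant on $(0,L)$, and $f^*(\theta(L+y))$ is a constant multiple of $y^2/w^\circ(y)$. The conclusion is the same.

Thus neither lower bound in Hypothesis \ref{hyp:BV} can be dropped from Theorem \ref{thm:BV}, even in free flow.

\section{Conclusions}\label{sec:conclusions}
We have shown that the outflow tracking problem of \cite{DPR17} has a solution without any constraint on the total variation of the speed limit. This remains true in congestion, when waiting cars are kept in an entrance queue and the exit capacity is proportional to the speed limit. For $\BV$ data with initial density and inflow bounded away from zero, every solution has bounded variation, and a large enough constraint is inactive. In free flow we gave an explicit threshold, linear in the time horizon.

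We do not know whether the growth is also linear in the congested case, where our constant is much larger. We have not addressed the uniqueness of minimizers in general. Our results do not cover other concave fluxes, exit capacities independent of the speed limit, or second order models.

\section*{Appendix}
\begin{lemma}\label{lem:composition}
Let $\theta,\tilde\theta$ correspond to two policies, and suppose that $|\tilde\theta-\theta|\le\delta$ on an open interval $E\subset(0,\min\{Y,\tilde Y\})$. Let $G\subset(0,T)$ be an open interval containing $\theta(E)\cup\tilde\theta(E)$. If $\psi\in\BV(G)$, then
\[
\int_E|\psi\circ\tilde\theta-\psi\circ\theta|\le2\vmax\,\delta\,\TV(\psi;G).
\]
For fixed $\psi\in\Lspace{1}(0,T)$, the left-hand side tends to zero with $\delta$, uniformly in the two policies.
\end{lemma}
\begin{Proof}
For almost every $y\in E$, the integrand is at most $|\partial\psi|(\{t\in G:|t-\theta(y)|\le\delta\})$. For fixed $t$, the set $\{y:|t-\theta(y)|\le\delta\}$ has measure at most $2\vmax\delta$, and Fubini's theorem gives the inequality. The second claim follows from the density of $\BV$ in $\Lspace{1}$, since $\norma{\psi\circ\theta}_{\Lspace{1}}\le\vmax\norma\psi_{\Lspace{1}}$ for every policy.
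\end{Proof}

\begin{lemma}\label{lem:oscillation}
Let $U\subset\mathbb R$ be bounded and open, let $u\in\Lspace{\infty}(U)$, and let $\mu,\nu$ be finite positive measures on $U$. Suppose that, for some $h_0>0$ and every open interval $E$ with $\overline E\subset U$ and $|E|<h_0$,
\[
\frac1{|E|}\int_E|u-\bar u|\le C_0\sqrt{\mu(\overline E)\,\nu(\overline E)},
\]
where $\bar u$ is the mean of $u$ on $E$. Then $\TV(u;U)\le4C_0\sqrt{\mu(U)\,\nu(U)}$.
\end{lemma}
\begin{Proof}
Let $U'$ be open with $\overline{U'}\subset U$, and let $h>0$ be small. Denote by $u^h$ the convolution of $u$ with the kernel $h^{-2}(h-|x|)^+$. For $x\in U'$ and $E_x=[x-h,x+h]$,
\[
|(u^h)'(x)|=\frac1{h^2}\Big|\int_x^{x+h}u-\int_{x-h}^xu\Big|\le\frac1{h^2}\int_{E_x}|u-\bar u|\le\frac{2C_0}{h}\sqrt{\mu(E_x)\,\nu(E_x)} .
\]
By Fubini's theorem $\int_{U'}\mu(E_x)\,dx\le2h\,\mu(U)$, and likewise for $\nu$. The Cauchy-Schwarz inequality gives $\int_{U'}|(u^h)'|\le4C_0\sqrt{\mu(U)\nu(U)}$. We let $h\to0$, using lower semicontinuity, and then let $U'$ increase to $U$.
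\end{Proof}

\end{document}
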